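# Recovering PCA from $\ell_2$ Sampling of Data Elements: The Exact Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, with the leading constant, how many randomly sampled elements of an $m\times n$ data matrix $A$, $m\ge n$, are needed to recover its top $k$ principal components. For excess reconstruction error $\epsilon\|A\|_F^2$ the answer is $(1+o(1))\,k\sqrt{mn}/\epsilon$ as $n\to\infty$, for any fixed $k$ and $\epsilon\le 1/(2k)$. The upper bound holds for every matrix, with no assumption on rank, coherence or spectral gaps. Plain $\ell_2$ sampling attains it, without truncation or an $\ell_1$ component. The lower bound holds for every algorithm and every hybrid-$(\ell_1,\ell_2)$ distribution.

The upper bound comes from a general comparison theorem. For any estimation problem with squared loss, an $\ell_2$ sample of expected size $s$ is at least as good as observing the whole matrix in Gaussian noise of variance $\|A\|_F^2/s$. We also give polynomial-time versions of the PCA algorithm.

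## 1 Introduction

Suppose that a matrix holds $m$ data points in $n$ dimensions, and that we are shown a few of its elements, drawn at random with a preference for large ones. How many do we need to find the principal components?

Kundu, Drineas and Magdon-Ismail (2015) approach this question through a sparse unbiased sketch $\tilde A$. They mix $\ell_1$ and $\ell_2$ probabilities to make $\|A-\tilde A\|_2$ small, and return the singular vectors of $\tilde A$. Their bound on the PCA error is linear in $\|A-\tilde A\|_2$. In the worst case it calls for at least order $km/\epsilon^2$ samples. We allow any use of the sample and ask for the true answer.

> **Problem: PCA from sampled data elements**
>
> Given $k$ and $\epsilon$, find the smallest sample size $s$ that suffices, for every $A\in\mathbb R^{m\times n}$, to compute a rank-$k$ orthogonal projection $P$ with
> $$\mathbb E\|A-AP\|_F^2\le\|A-A_k\|_F^2+\epsilon\|A\|_F^2 .$$

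Here $A_k$ is the best rank-$k$ approximation to $A$. We solve the problem by showing that any estimator designed for Gaussian noise can be converted into an estimator for sampled elements, with the same mean and no larger covariance.

### 1.1 Notation

We assume $m\ge n$. If $m<n$, append zero rows, and our upper bounds hold with $m$ replaced by $n$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and element-wise $\ell_1$ norms. The algorithm is told $\|A\|_F$ and $\|A\|_1$, and we scale so that $\|A\|_F=1$.

Let $\Sigma=A^TA$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $x_1,\dots,x_n$. For a symmetric matrix $M$, let $K(M)$ be the sum of its $k$ largest eigenvalues, and let $M_W$ be its compression to a subspace $W$. The error of a rank-$k$ projection is
$$\operatorname{err}(P)=\|A-AP\|_F^2-\|A-A_k\|_F^2=K(\Sigma)-\operatorname{tr}(\Sigma P).$$
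Throughout, $Z$ is an $m\times n$ matrix of independent standard Gaussians, and $C$ denotes absolute constants.

For a position $e=(i,j)$, the hybrid distribution is
$$p_e=\alpha\frac{|A_e|}{\|A\|_1}+(1-\alpha)A_e^2,\qquad 0\le\alpha<1 .$$
The case $\alpha=0$ is $\ell_2$ sampling. A *sample of size $s$* consists of a Poisson$(s)$ number of independent draws, each revealing a position and its value. Each position then belongs to the revealed set $\Omega$ independently, with probability
$$q_e=1-e^{-sp_e}\ \ge\ 1-e^{-A_e^2/v},\qquad v=\frac1{(1-\alpha)s}. \tag{1}$$
We call $v$ the *noise level* of the sample. Dividing the draws at random gives independent samples, and a fraction $\zeta$ has noise level $v/\zeta$.

Finally, put
$$\tau=\sqrt{mn}\,v,\qquad \eta=nv\le\tau,\qquad g(\lambda)=\frac{(\lambda^2-\tau^2)_+}{\lambda+\eta}\ \ge\ (\lambda-\tau)_+ . \tag{2}$$

### 1.2 Prior work

Element-wise sparsification began with Achlioptas and McSherry (2007). Under $\ell_2$ sampling a small element becomes huge when it is rescaled. Later work therefore discards small elements (Drineas and Zouzias, 2011) or uses $\ell_1$ probabilities (Achlioptas et al., 2013; Kundu et al., 2015; Braverman et al., 2021). These papers bound $\|A-\tilde A\|_2$.

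The closest result for arbitrary matrices is that of Xia and Yuan (2017). They multiply two independent sketches to estimate $\Sigma$. With $\gamma=\lambda_k-\lambda_{k+1}$, they find the principal subspace to distance $\rho$ from
$$O\!\left(\Big(\frac{n\lambda_1}{\rho^2\gamma^2}+\frac{\sqrt{mn}}{\rho\gamma}\Big)\log m\right)$$
elements. The scale $\sqrt{mn}$ thus appears there, with a gap condition and a logarithm. Xu and Yuan (2021) also improve on the truncated SVD of the sketch.

For uniform sampling, Cai et al. (2019) treat unbalanced incoherent matrices. Bordenave et al. (2020) and Stephan and Zhu (2023) obtain explicit thresholds for spectral methods in very sparse regimes, under delocalization assumptions. Florescu and Perkins (2015) find a sharp threshold in the bipartite block model.

For a fixed-rank signal in Gaussian noise, $g(\lambda)/\lambda$ is the classical limiting squared correlation between a true and an empirical component (Paul, 2007; Benaych-Georges and Nadakuditi, 2012). Its transition at $\lambda=\tau$ is that of Baik et al. (2005).

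Our comparison theorem combines the weights of Horvitz and Thompson (1952) with the variance bound of Hammersley (1950) and Chapman and Robbins (1951). It is related to comparisons of noisy channels with erasure channels (Polyanskiy and Wu, 2017). Here the erasure probability depends on the value being erased, and the comparison yields an explicit estimator that works for every input.

### 1.3 Our Contributions

- We prove that a sample with noise level $v$ is at least as good as $A+\sqrt v Z$ under every quadratic loss (Theorem 1). No constant is lost. Among rules that never reveal zeros, the $\ell_2$ probabilities are the smallest with this property.

- For every matrix, we recover $k$ directions that capture variance $\sum_{i\le k}g(\lambda_i)$, up to a vanishing term (Theorem 2). The Gaussian formula thus becomes a worst-case guarantee. It holds even when most data points contribute no element to the sample.

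- We prove a matching lower bound (Theorem 3). For $s\ge k^2\sqrt{mn}$, the minimax error is $k\sqrt{mn}/s\pm O(kn^{-1/16})$. No choice of $\alpha$ improves the leading constant of $\alpha=0$.

- We attain the same constant in polynomial time for fixed accuracy. When $n\ge k/\epsilon^2$, a simpler algorithm comes within a constant factor in $O(sn+n^3)$ operations (Theorem 4).

#### 1.3.1 A Motivating Example

Consider one element $a$, revealed with probability $q=1-e^{-a^2/v}$, and let $\xi$ indicate that it is revealed. The usual sketch is $\tilde a=a\xi/q$. It is unbiased, with variance
$$\frac{a^2(1-q)}q=\frac{a^2}{e^{a^2/v}-1}\le v, \tag{3}$$
so for linear statistics it is as good as a Gaussian observation $y\sim N(a,v)$.

The difficulty is with powers. As $a\to0$, the variance of $\tilde a^2$ grows like $v^3/a^2$. Such powers govern the singular values of $\tilde A$, which is why the sketch needs regularization.

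But once we have seen $a$, we can estimate $a^2$ by $a^2\xi/q$, dividing by $q$ only once. This has variance at most $a^2v$. The Gaussian estimator $y^2-v$ has the larger variance $4a^2v+2v^2$. Theorem 1 extends this observation to every function of all $mn$ elements.

## 2 Main Result

For a set $S$ of positions, let $A_S$ agree with $A$ on $S$ and vanish elsewhere. Algorithm 1 takes an estimator $f$ designed for Gaussian noise and runs on the revealed elements alone.

> **Algorithm 1: Converting a Gaussian estimator**
>
> 1. **Input:** the revealed elements $(A_e,q_e)_{e\in\Omega}$, the noise level $v$, and a function $f:\mathbb R^{m\times n}\to\mathbb R^d$.
> 2. Define $F(B)=\mathbb Ef(B+\sqrt vZ)$.
> 3. For $T\subseteq\Omega$, set $c_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}F(A_S)$.
> 4. **Output:** $\hat f=\sum_{T\subseteq\Omega}c_T\big/\prod_{e\in T}q_e$.

**Theorem 1.** *Let $A$ be any matrix, and reveal its positions independently with probabilities $q_e\ge1-e^{-A_e^2/v}$. Suppose that $\mathbb E\|f(B+\sqrt vZ)\|^2<\infty$ for every $B$, and put $Y=A+\sqrt vZ$. Then*
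$$\mathbb E\hat f=\mathbb Ef(Y)\qquad\text{and}\qquad\operatorname{Cov}(\hat f)\preceq\operatorname{Cov}(f(Y)).$$
*Consequently, for every linear map $L$ and vector $y$, both of which may depend on $A$,*
$$\mathbb E\|L\hat f-y\|^2\le\mathbb E\|Lf(Y)-y\|^2. \tag{4}$$

Every squared-error guarantee for Gaussian noise therefore holds for $\ell_2$ sampling with the same constant. The shape of the array plays no role, so this includes tensors.

For example, let $\mathcal B$ be any finite family of arrays. In Gaussian noise of variance $v$, exponential weighting has mean squared error at most $\min_{B\in\mathcal B}\|A-B\|_F^2+4v\ln|\mathcal B|$ (Dalalyan and Tsybakov, 2008). Hence an $\ell_2$ sample of size $s$ gives an estimate $\hat A$ with
$$\mathbb E\|\hat A-A\|_F^2\le\min_{B\in\mathcal B}\|A-B\|_F^2+\frac{4\ln|\mathcal B|}{s}\|A\|_F^2 .$$

In general Algorithm 1 takes exponential time. We return to running time in Section 4.

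### 2.1 Proof of Theorem 1

The map $f\mapsto\hat f$ is linear, so it suffices to treat scalar $f$. If $T$ contains a position with $A_e=0$, then $c_T=0$. We may therefore let $e$ range over the nonzero positions, where $q_e>0$.

Let $\xi_e$ indicate that $e\in\Omega$, and define the multilinear polynomial
$$\Phi(t)=\sum_Tc_T\prod_{e\in T}t_e ,$$
where $c_T$ is given by the formula in step 3 for every $T$. Then $\hat f=\Phi((\xi_e/q_e)_e)$. By Möbius inversion, $\Phi(\mathbf 1_S)=F(A_S)$ for every $S$.

Let $1+r_e$ be the likelihood ratio of $N(0,v)$ to $N(A_e,v)$, evaluated at $Y_e$. The $r_e$ are independent, with
$$\mathbb Er_e=0,\qquad\mathbb Er_e^2=e^{A_e^2/v}-1 .$$
A change of measure gives $F(A_S)=\mathbb E[f(Y)\prod_{e\notin S}(1+r_e)]$. Multilinear polynomials that agree on the Boolean cube are equal, so
$$\Phi(t)=\mathbb E\Big[f(Y)\prod_e\big(1+(1-t_e)r_e\big)\Big].$$
Writing $r_S=\prod_{e\in S}r_e$ and expanding, we obtain
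$$\hat f=\sum_S\mathbb E[f(Y)r_S]\prod_{e\in S}\Big(1-\frac{\xi_e}{q_e}\Big).$$

The factors $1-\xi_e/q_e$ are independent and centered. Thus $\mathbb E\hat f$ is the term with $S=\emptyset$, which is $\mathbb Ef(Y)$. Each factor has variance $(1-q_e)/q_e$, and by hypothesis this is at most $1/\mathbb Er_e^2$. Hence
$$\operatorname{Var}\hat f=\sum_{S\ne\emptyset}\mathbb E[f(Y)r_S]^2\prod_{e\in S}\frac{1-q_e}{q_e}\le\sum_{S\ne\emptyset}\frac{\mathbb E[f(Y)r_S]^2}{\mathbb Er_S^2}\le\operatorname{Var}f(Y).$$
The last step is Bessel's inequality for the orthogonal family $(r_S)$. Inequality (4) follows by splitting each side into squared bias and variance. $\diamond$

**The condition on $q_e$ is necessary.** Consider a single element, and a rule that reveals the value $a\ne0$ with probability $q$ and never reveals $0$. Take $f$ to be the likelihood ratio of $N(0,v)$ to $N(a,v)$, and put $\chi=e^{a^2/v}-1$. Then $F(a)=1$, $F(0)=1+\chi$, and $f$ has variance $\chi$ under $N(a,v)$.

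Suppose that an estimator based on the sample alone has mean $F$ at both $0$ and $a$. It must have conditional mean $1+\chi$ when nothing is revealed. Its variance at $a$ is then at least $\chi^2(1-q)/q$. This is at most $\chi$ only if $q\ge1-e^{-a^2/v}$.

## 3 The Exact Sample Size for PCA

The converted version of a projection need not be a projection. We therefore use Algorithm 1 to locate a small subspace, and choose $k$ directions inside it with a vanishing fraction of the sample.

Fix a smooth nondecreasing function $\varphi_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a noise level $v$ and a width $\beta\in(0,1]$, define
$$G(Y)=Y^TY-(m+n)vI,\qquad\varphi(z)=\varphi_0\Big(\frac{z-2\tau}{\beta}\Big). \tag{5}$$
Given two independent samples, let $\tilde A$ and $\tilde A'$ be their sketches, with elements $A_e\xi_e/q_e$. Following Xia and Yuan (2017), we estimate $\Sigma$ from their product:
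$$\hat\Sigma=\tfrac12(\tilde A^T\tilde A'+\tilde A'^T\tilde A). \tag{6}$$

> **Algorithm 2: PCA from sampled elements**
>
> 1. **Input:** a sample and a rank $k$. Set $\delta=n^{-1/16}$ and $d=\max\{k,\lceil\delta^{-6}\rceil\}$.
> 2. Divide the sample into fractions $1-\delta$, $\delta/2$ and $\delta/2$.
> 3. Run Algorithm 1 on the first part with $f(Y)=\varphi(G(Y))$. In (5), use the noise level of that part and $\beta=\delta^2$. Call the resulting symmetric matrix $M$.
> 4. Let $W$ be spanned by $d$ eigenvectors of $M$ whose eigenvalues are largest in absolute value.
> 5. Form $\hat\Sigma$ from the other two parts.
> 6. **Output:** the projection $P$ onto the top $k$ eigenvectors of $\hat\Sigma_W$.

**Theorem 2.** *For all $m\ge n\ge k$, all $s$, and every $A$ with $\|A\|_F=1$, Algorithm 2 satisfies*
$$\mathbb E\|AP\|_F^2\ge\sum_{i\le k}g(\lambda_i)-Ckn^{-1/16}.$$
*In particular,*
$$\mathbb E\operatorname{err}(P)\le\frac{k\sqrt{mn}}{(1-\alpha)s}+Ckn^{-1/16}.$$

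Call a sampling distribution *symmetric* if it is uniform whenever all elements of $A$ have the same magnitude. Every hybrid distribution is symmetric. So is every distribution that depends only on magnitudes and commutes with permutations of rows and columns.

**Theorem 3.** *Let $m\ge n\ge k$. For every symmetric distribution and every algorithm using a sample of size $s$, there is a matrix with elements $\pm1/\sqrt{mn}$ on which*
$$\mathbb E\operatorname{err}(P)\ge k\min\Big\{\frac{\sqrt{mn}}s,\frac1{k^2}\Big\}-Ckn^{-1/16}.$$

Together the two theorems give the following.

**Corollary 1.** *Let $n\to\infty$ with $m\ge n$ arbitrary, $\epsilon\le1/(2k)$ and $k/\epsilon=o(n^{1/16})$. Over all symmetric distributions and all algorithms, the smallest sample size that solves the problem of Section 1 is*
$$s=(1+o(1))\,\frac{k\sqrt{mn}}{\epsilon}.$$
*It is attained by $\ell_2$ sampling.*

For $k=1$ the minimax error is $\min\{1,\sqrt{mn}/s\}+o(1)$ at every sample size. For a matrix of bounded stable rank $\|A\|_F^2/\|A\|_2^2$, a constant share of the variance is captured once $s$ exceeds $\sqrt{mn}$ times the stable rank by any fixed factor greater than one.

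Both theorems also hold for exactly $s$ draws. Only $s\ge\sqrt{mn}\ge n$ needs checking. There, comparison with Poisson$(s\pm s^{2/3})$ draws costs $O(ks^{-1/3})$ by Chebyshev's inequality.

**The $\ell_2$ component cannot be dropped.** Let the first row of $A$ be $y/\sqrt{2n}$ for a random sign vector $y$. Let the other rows form a fixed sign matrix of spectral norm $O(\sqrt m)$, divided by $\sqrt{2(m-1)n}$. An $\ell_1$ draw hits the first row with probability at most $1/\sqrt{m-1}$. If $s=o(n\sqrt m)$, only $o(n)$ coordinates of $y$ are seen, so any unit vector $\hat x$ computed from the sample has $\mathbb E\langle y,\hat x\rangle^2=o(n)$. The error for $k=1$ is then $1/2-o(1)$.

### 3.1 Proof of Theorem 2

We use the following bound of Davidson and Szarek (2001, Theorem II.13). With probability at least $1-2e^{-t^2/2}$,
$$\sqrt m-\sqrt n-t\le\sigma_{\min}(Z)\le\|Z\|_2\le\sqrt m+\sqrt n+t. \tag{7}$$

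We first need the Gaussian formula in a form that is uniform over the rank and the aspect ratio. The proof uses Gaussian bidiagonalization (Dumitriu and Edelman, 2002; Bloemendal and Virág, 2013).

**Lemma 1.** *Let $m\ge n\ge2$, $\tau\le2$ and $G=G(A+\sqrt vZ)$. Then*
$$\mathbb E\|\varphi(G)\|_F^2\le C/\beta^2, \tag{8}$$
*and every unit eigenvector $x$ of $\Sigma$, with eigenvalue $\lambda$, satisfies*
$$\lambda\,\mathbb E\|x-\varphi(G)x\|^2\le\lambda-g(\lambda)+2\sqrt\beta+\frac C{\beta\sqrt n}. \tag{9}$$

*Proof:* We repeatedly use $v\le2/n$ and $v\sqrt m\le2/\sqrt n$.

*Step 1: the Frobenius bound.* Put $N=v(Z^TZ-(m+n)I)$. Then $G-N=\Sigma+\sqrt v(A^TZ+Z^TA)$. Since $\mathbb E\|A^TZ\|_F^2=n$, we have $\mathbb E\|G-N\|_F^2\le C$.

On the event (7), $\lambda_{\max}(N)\le2\tau+4\tau t/\sqrt n+\tau t^2/n$. Hence $\mathbb E(\lambda_{\max}(N)-2\tau)_+^2\le C/n$. The function $\varphi$ is $(C/\beta)$-Lipschitz and vanishes below $2\tau$, so $\mathbb E\|\varphi(N)\|_F^2\le C/\beta^2$. By the Hoffman–Wielandt inequality,
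$$\|\varphi(G)\|_F\le\|\varphi(N)\|_F+(C/\beta)\|G-N\|_F ,$$
which proves (8).

For (9), assume $\lambda>0$. Let $J$ be the symmetric tridiagonal operator on $\ell^2(\mathbb N)$ with
$$J_{11}=\lambda-\eta,\qquad J_{12}=\sqrt{\lambda\eta+\tau^2},\qquad J_{jj}=0,\quad J_{j,j+1}=\tau\quad(j\ge2).$$
Steps 2 and 3 show that, for all real $t$,
$$\big|\mathbb E\,x^Te^{itG}x-(e^{itJ})_{11}\big|\le C|t|/\sqrt n. \tag{10}$$
It suffices to treat $0\le t\le\sqrt n$. Both steps use Duhamel's inequality for bounded self-adjoint operators:
$$\|(e^{itH}-e^{itH_0})x\|\le\int_0^t\|(H-H_0)e^{irH_0}x\|\,dr. \tag{11}$$

*Step 2: removing the other components.* Write $A=\sqrt\lambda\,ux^T+B$, where $u=Ax/\sqrt\lambda$. Then $Bx=0$, $B^Tu=0$ and $\|B\|_F\le1$. Put $Y_0=\sqrt\lambda\,ux^T+\sqrt vZ$ and $G_0=G(Y_0)$, so that
$$G-G_0=B^TB+B^TY_0+Y_0^TB .$$

Let $w=e^{irG_0}x$, a complex unit vector. Take independent Haar orthogonal matrices $O_1$ and $O_2$ that fix $u$ and $x$ respectively. Replacing $Y_0$ by $O_1Y_0O_2$ preserves its law and replaces $w$ by $O_2^Tw$. Averaging over $O_1$ and $O_2$ gives
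$$\mathbb E\|Bw\|^2\le\frac1{n-1},\qquad\mathbb E\|B^TY_0w\|^2\le\frac{\mathbb E\|Y_0\|_2^2}{m-1},\qquad\mathbb E\|Y_0^TBw\|^2\le\frac{\mathbb E\|Y_0\|_F^2}{(m-1)(n-1)}.$$
Here $\mathbb E\|Y_0\|_2^2\le C(1+mv)$ and $\mathbb E\|Y_0\|_F^2\le1+mnv$, so all three quantities are at most $C/n$. By (11),
$$\mathbb E\|(e^{itG}-e^{itG_0})x\|\le Ct/\sqrt n .$$

*Step 3: the tridiagonal form.* Choose coordinates in which $x=e_1$. Apply Householder reflections to $Y_0$ alternately on the left and right, starting on the left. The right reflections fix $e_1$. Each reflection is independent of the Gaussian block that remains to be reduced. The result is upper bidiagonal, with independent nonnegative diagonal elements $a_j$ and superdiagonal elements $b_j$, where
$$a_1^2=\|\sqrt\lambda\,u+\sqrt vZe_1\|^2,\qquad a_j^2\sim v\chi^2_{m-j+1}\ \ (j\ge2),\qquad b_j^2\sim v\chi^2_{n-j}.$$
Thus $x^Te^{itG_0}x=(e^{itT})_{11}$, where $T$ is tridiagonal with
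$$T_{jj}=a_j^2+b_{j-1}^2-(m+n)v,\qquad T_{j,j+1}=a_jb_j,\qquad b_0=0 .$$
Extend $T$ by zeros to $\ell^2(\mathbb N)$. We claim that every element in row $j$ of $T-J$ has $L^2$ norm at most
$$C\Big(\frac1{\sqrt n}+\frac{\min(j,n)}n\Big). \tag{12}$$

Outside the leading $n\times n$ block this holds because $J$ has bounded elements. Inside it, $T_{jj}-J_{jj}$ has mean $-2v(j-1)$ and variance at most $4v+4mv^2\le C/n$.

For the off-diagonal elements, put $\bar a_1=\sqrt{\lambda+mv}$ and $\bar a_j=\sqrt{mv}$ for $j\ge2$, so that $J_{j,j+1}=\bar a_j\sqrt\eta$. The inequality $|a-\bar a|\le|a^2-\bar a^2|/\bar a$ shows that $a_j-\bar a_j$ and $b_j-\sqrt\eta$ have $L^2$ norm at most $\sqrt v(2+j/\sqrt n)$. By independence,
$$\|a_jb_j-\bar a_j\sqrt\eta\|_{L^2}\le(\sqrt\eta+\bar a_j)\sqrt v\,(2+j/\sqrt n).$$
Since $(\sqrt\eta+\bar a_j)\sqrt v\le C/\sqrt n$, this proves (12).

Let $D$ be diagonal with $D_{jj}=\min(j,n)$. The commutator $DJ-JD$ has norm at most $C$, so $\|De^{irJ}e_1\|\le1+Cr$. As $T-J$ is tridiagonal, (12) gives
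$$\mathbb E\|(T-J)e^{irJ}e_1\|^2\le C\Big(\frac1n+\frac{(1+r)^2}{n^2}\Big)\le\frac Cn\qquad(0\le r\le\sqrt n).$$
Applying (11) and adding the bound from Step 2 proves (10).

*Step 4: the outlying eigenvalue.* Put $\psi=(1-\varphi)^2$. Its derivative is a rescaled smooth function of compact support, so $\psi'(z)=\int e^{itz}\varrho(t)\,dt$ with $\int|\varrho|\le C/\beta$. Therefore
$$\psi(z)=\psi(0)+\int\frac{e^{itz}-1}{it}\varrho(t)\,dt ,$$
and (10) yields
$$\mathbb E\|x-\varphi(G)x\|^2=\mathbb E\,x^T\psi(G)x\le\psi(J)_{11}+\frac C{\beta\sqrt n}.$$

If $\lambda<\tau+\sqrt\beta$, then $g(\lambda)\le2\sqrt\beta$, and (9) follows from $\psi\le1$. Otherwise consider
$$y=\Big(1,\ \frac{J_{12}}\lambda,\ \frac{J_{12}}\lambda\cdot\frac\tau\lambda,\ \frac{J_{12}}\lambda\cdot\frac{\tau^2}{\lambda^2},\ \dots\Big).$$
Direct substitution shows that $Jy=(\lambda+\tau^2/\lambda)y$, and
$$\|y\|^2=1+\frac{\lambda\eta+\tau^2}{\lambda^2-\tau^2}=\frac\lambda{g(\lambda)}.$$
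The eigenvalue equals $2\tau+(\lambda-\tau)^2/\lambda\ge2\tau+\beta$, so $\psi$ vanishes there. Hence $\psi(J)_{11}\le1-g(\lambda)/\lambda$, which proves (9). $\diamond$

Next we analyze the selection step.

**Lemma 2.** *Let $W$ be a fixed subspace of dimension $d\ge k$. Form $\hat\Sigma$ from two samples with noise level $v$, and put $N=\hat\Sigma_W-\Sigma_W$. For each unit vector $x\in W$,*
$$\mathbb E\|Nx\|^2\le dv\,x^T\Sigma x+v+dmv^2,\qquad\mathbb E\|N\|_F^2\le2dv+d^2mv^2 .$$
*The projection $P$ onto the top $k$ eigenvectors of $\hat\Sigma_W$ satisfies $\operatorname{tr}(\Sigma P)\ge K(\Sigma_W)-\sqrt{2k}\,\|N\|_F$.*

*Proof:* By (1) and (3), $E=\tilde A-A$ and $E'=\tilde A'-A$ have independent centered elements of variance at most $v$. For unit vectors $x$ and $y$,
$$\langle\tilde Ax,\tilde A'y\rangle-x^T\Sigma y=\langle Ax,E'y\rangle+\langle Ex,Ay\rangle+\langle Ex,E'y\rangle .$$
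The three terms are uncorrelated, and their variances sum to at most $v\|Ax\|^2+v\|Ay\|^2+mv^2$. Symmetrizing does not increase this bound. Summing over an orthonormal basis of $W$, first in $y$ and then in $x$, gives the two moment bounds.

If $P^*$ is the optimal projection inside $W$, then $\operatorname{tr}\Sigma(P^*-P)\le\langle N,P-P^*\rangle\le\sqrt{2k}\,\|N\|_F$. $\diamond$

We also use the following fact. Let $H\succeq0$ have orthonormal eigenvectors $y_i$ with eigenvalues $\mu_i$, and let $Q$ be an orthogonal projection. The matrices $QHQ$ and $H^{1/2}QH^{1/2}$ have the same eigenvalues, so Ky Fan's principle gives
$$K(QHQ)\ge\sum_{i\le k}\mu_i\|Qy_i\|^2. \tag{13}$$

We can now prove Theorem 2. Assume $\tau<1$ and $\delta\le1/2$, since otherwise the claim is trivial.

The first part of the sample has noise level $v/(1-\delta)$. At that level the function in (2) becomes $g((1-\delta)\lambda)/(1-\delta)$. This is at least $g(\lambda)-2\delta$, because $g$ is $2$-Lipschitz. Lemma 1 and (4) therefore give
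$$\mathbb E\|M\|_F^2\le C\delta^{-4},\qquad\lambda_i\,\mathbb E\|x_i-Mx_i\|^2\le\lambda_i-g(\lambda_i)+C\delta .$$

Let $Q$ project onto $W$. Since $\|(I-Q)M\|_2\le\|M\|_F/\sqrt d$,
$$\|(I-Q)x_i\|\le\|x_i-Mx_i\|+\|M\|_F/\sqrt d. \tag{14}$$
The last term has $L^2$ norm at most $C\delta$. Thus $\lambda_i\,\mathbb E\|Qx_i\|^2\ge g(\lambda_i)-C\delta$, and (13) gives
$$\mathbb EK(\Sigma_W)\ge\sum_{i\le k}g(\lambda_i)-Ck\delta .$$

If $d=k$, then $P=Q$ and we are done. Otherwise $d\le2\delta^{-6}$. Condition on $W$ and apply Lemma 2 with noise level $2v/\delta$. The expected loss in the last step is at most $C\sqrt k\,d/(\delta\sqrt n)\le C\sqrt k\,\delta$.

This proves the first inequality of the theorem. The second follows from $\lambda-g(\lambda)\le\tau$. $\diamond$

### 3.2 Proof of Theorem 3

We plant $k$ components just below the threshold and use a conditioned second moment, as in Banks et al. (2018) and Perry et al. (2018). Put
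$$\tau=\sqrt{mn}/s,\qquad\delta=n^{-1/16},\qquad\zeta=n^{-1/4},\qquad\lambda=(1-\delta)\min\{\tau,k^{-2}\}.$$
We may assume that $n$ is large and $k^2\le1/\delta$, since otherwise the claim is trivial.

*The instance.* Draw uniform sign matrices $U\in\{\pm1\}^{m\times k}$ and $V\in\{\pm1\}^{n\times k}$, conditioned on
$$\|U^TU-mI\|_2\le\zeta m,\qquad\|V^TV-nI\|_2\le\zeta n .$$
Markov's inequality for the squared Frobenius norms shows that this event has probability at least $1-2k^2/\sqrt n\ge1/2$. Call the conditioned law $\pi$.

The matrix $\Theta=\sqrt\lambda\,UV^T$ has elements in $[-1,1]$. Given $\Theta$, let $X$ have independent $\pm1$ elements with mean $\Theta$, and put $A=X/\sqrt{mn}$.

A matrix of independent centered elements bounded by $2$ has expected spectral norm at most $C(\sqrt m+\sqrt n)$ (Vershynin, 2018, Theorem 4.4.5). Applying this to $X-\Theta$ gives $\mathbb E\|\Sigma-\lambda VV^T/n\|_2\le C\zeta$. Therefore
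$$\mathbb E\operatorname{err}(P)\ge k\lambda-\frac\lambda n\,\mathbb E\langle P,VV^T\rangle-Ck\zeta. \tag{15}$$

Let $(U,V)$ and $(U',V')$ be independent draws from the posterior given the sample. By Cauchy–Schwarz,
$$\mathbb E\langle P,VV^T\rangle\le\sqrt k\,\Big(\mathbb E\big\|\mathbb E[VV^T\mid\text{sample}]\big\|_F^2\Big)^{1/2}=\sqrt k\,\big(\mathbb E\|V^TV'\|_F^2\big)^{1/2}. \tag{16}$$

*The posterior overlap.* Each position is revealed independently with the same probability $q\le s/(mn)$. Multiplicities and the norms of $A$ carry no information. Let $\mathbb P_0$ be the law of the sample when all signs are fair. The likelihood ratio is $L_\Theta=\prod_{e\in\Omega}(1+\Theta_eX_e)$, and
$$\mathbb E_0L_\Theta L_{\Theta'}=\prod_e(1+q\Theta_e\Theta'_e)\le e^{q\langle\Theta,\Theta'\rangle}.$$

Put $L=\mathbb E_\pi L_\Theta$. The sample and the two posterior draws have joint density $L_\Theta L_{\Theta'}/L$ with respect to $\mathbb P_0\times\pi\times\pi$, on the set where $L>0$. Under that product measure, $L_\Theta L_{\Theta'}/L^2$ has integral at most $1$. With $R=\frac\delta{4n}\|V^TV'\|_F^2$, Cauchy–Schwarz therefore gives
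$$\big(\mathbb Ee^{R/2}\big)^2\le\mathbb E_{\pi\times\pi}\,e^{R+q\langle\Theta,\Theta'\rangle}. \tag{17}$$

On the right, fix $(U,V)$ and remove the conditioning on $(U',V')$, at the cost of a factor $2$. We have $\langle\Theta,\Theta'\rangle=\lambda\langle UV^TV',U'\rangle$ and $q^2\lambda^2m\le(1-\delta)^2/n$. Since $\cosh z\le e^{z^2/2}$,
$$\mathbb E_{U'}\,e^{R+q\langle\Theta,\Theta'\rangle}\le\exp\Big(\frac c{2n}\|V^TV'\|_F^2\Big),\qquad c=\frac\delta2+(1+\zeta)(1-\delta)^2 .$$
For large $n$ we have $c(1+\zeta)\le1-\delta$. Let $\Gamma$ be a $k\times k$ standard Gaussian matrix. Then
$$\mathbb E_{V'}e^{\frac c{2n}\|V^TV'\|_F^2}=\mathbb E_\Gamma\mathbb E_{V'}e^{\sqrt{c/n}\,\langle V\Gamma,V'\rangle}\le\mathbb E_\Gamma e^{c(1+\zeta)\|\Gamma\|_F^2/2}\le\delta^{-k^2/2}.$$

By (17) and Jensen's inequality, $\mathbb ER\le\ln(2\delta^{-k^2/2})$. Hence $\mathbb E\|V^TV'\|_F^2\le Cnk^2/\delta^2$. By (16) and $\lambda\le k^{-2}$, the middle term of (15) is at most $C/(\delta\sqrt n)\le C\delta$.

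The average error is thus at least $k\lambda-Ck\delta$, and some matrix in the support has at least this error. $\diamond$

## 4 Fast Approximation of PCA

Algorithm 1 is efficient when $f$ is a polynomial of bounded degree $D$. In that case $F$ is a polynomial of degree at most $D$, whose coefficients are computed from Gaussian moments. A monomial of $F$ contributes to $c_T$ only when $T$ is its set of variables. So $\hat f$ is obtained by the substitution
$$\prod_{e\in T}B_e^{\,j_e}\ \longmapsto\ \prod_{e\in T}\frac{\xi_eA_e^{\,j_e}}{q_e}\qquad(j_e\ge1),$$
as in Section 1.3.1. This takes $(mn)^{O(D)}$ arithmetic operations.

A polynomial in place of $\varphi$ only reduces the dimension to a small constant fraction of $n$. Algorithm 3 completes the reduction. Its schedule is modeled on median elimination for bandits (Even-Dar et al., 2006).

> **Algorithm 3: Repeated halving**
>
> 1. **Input:** a sample, a subspace $W$ of dimension $d\ge k$, and an integer $h\ge k$.
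> 2. For $t=0,1,\dots$, while $\dim W>2h$: form $\hat\Sigma$ from two fresh parts, each a fraction $2^{-t/4}/32$ of the sample. Replace $W$ by the span of the top $\lfloor\frac12\dim W\rfloor$ eigenvectors of $\hat\Sigma_W$.
> 3. Form $\hat\Sigma$ from two fresh quarters of the sample.
> 4. **Output:** the projection $P$ onto the top $k$ eigenvectors of $\hat\Sigma_W$.

Step 2 uses less than half of the sample in total.

**Lemma 3.** *For a fixed input subspace $W$ and a sample with noise level $v$,*
$$\mathbb E\operatorname{tr}(\Sigma P)\ge K(\Sigma_W)-C\Big(kv\sqrt{md}+\frac kh+\sqrt{khv}+hv\sqrt{km}\Big).$$

*Proof:* Consider one round, and condition on its current subspace $W_t$, of dimension $d_t$. The two parts have noise level $v_t=32\cdot2^{t/4}v$. Put $\nu=1/d_t+v_t\sqrt{md_t}$ and $N=\hat\Sigma_{W_t}-\Sigma_{W_t}$. Since $d_t\le m$, Lemma 2 gives
$$\mathbb E\|Ny\|^2\le\nu\,y^T\Sigma y+\nu^2,\qquad\mathbb E\|N\|_F^2\le d_t\nu^2$$
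for unit vectors $y\in W_t$.

Let $\theta$ be the positive part of the largest discarded eigenvalue, and put $j=\lceil d_t/4\rceil$. Since $2j-1\le\lfloor d_t/2\rfloor+1$, Weyl's inequality gives $\theta\le1/j+\|N\|_F/\sqrt j$. Thus $\mathbb E\theta\le6\nu$.

Let $Q'$ project onto the discarded eigenvectors, and let $y$ be a unit eigenvector of $\Sigma_{W_t}$ with eigenvalue $\mu>0$. Then $(\hat\Sigma_{W_t}-\mu I)y=Ny$. If $\mu>2\theta$, applying $Q'$ gives $\|Q'y\|\le2\|Ny\|/\mu$. In all cases, therefore,
$$\mu\|Q'y\|^2\le2\theta+4\|Ny\|^2/\mu .$$
When $\mu>\nu$, the right side has expectation at most $20\nu$. When $\mu\le\nu$, the left side is at most $\nu$. By (13), the round decreases $K(\Sigma_{W_t})$ by at most $20k\nu$ in expectation.

Summing over rounds, we have $\sum_t1/d_t\le1/h$ and $\sum_tv_t\sqrt{md_t}\le Cv\sqrt{md}$. The final subspace has dimension between $k$ and $2h$. By Lemma 2, the last step loses at most $C(\sqrt{khv}+hv\sqrt{km})$ in expectation. $\diamond$

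**Theorem 4.** *Let $m\ge n\ge k$. The following hold for every $s$ and every $A$ with $\|A\|_F=1$.*

*(a) For each $\zeta\in(0,1/2)$ there is an algorithm using $(mn)^{D(\zeta)}$ arithmetic operations such that, for $n\ge n_0(k,\zeta)$,*
$$\mathbb E\|AP\|_F^2\ge\sum_{i\le k}g(\lambda_i)-Ck\zeta .$$

*(b) There is an algorithm using $O(sn+n^3)$ arithmetic operations in expectation such that*
$$\mathbb E\operatorname{err}(P)\le C\Big(\frac{k\sqrt{mn}}{(1-\alpha)s}+\sqrt{k/n}\Big).$$

*Proof:* For (b), assume $k\tau\le1$, since the error never exceeds $1$. Run Algorithm 3 with $W=\mathbb R^n$ and $h=\lceil1/\tau\rceil$. Then $hv\le2/\sqrt{mn}$, and Lemma 3 gives the bound. The sparse products cost $O(sn)$ in total. The compressions and eigendecompositions cost $O(n^3)$, because the dimensions decrease geometrically.

For (a), assume $\tau<1$. Use a fraction $1-\zeta$ of the sample in the first stage, with $\beta=\zeta^2$. Let $G$ be the Gaussian-model matrix of Lemma 1 at that noise level.

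By (7) and Gaussian concentration of $\|A^TZ\|_F$, there is an absolute constant $C_0$ such that $\|G\|_2\le C_0(1+t/\sqrt n)^2$ with probability at least $1-3e^{-t^2/2}$. Choose a polynomial $p$ within $\zeta^3$ of $\varphi$ on $[-4C_0,4C_0]$. Its degree can be bounded in terms of $\zeta$ alone. The tail bound gives $\mathbb E\|p(G)-\varphi(G)\|_2^2\le2\zeta^6$ for large $n$.

Let $M$ be the output of Algorithm 1 for $f(Y)=p(G(Y))$. For large $n$, Lemma 1 and (4) give
$$\mathbb E\|M\|_F^2\le5\zeta^6n,\qquad\lambda_i\,\mathbb E\|x_i-Mx_i\|^2\le\lambda_i-g(\lambda_i)+C\zeta .$$
Choose $W$ as in Algorithm 2, but with $d=\lceil\zeta^4n\rceil$. Then (13) and (14) give $\mathbb EK(\Sigma_W)\ge\sum_{i\le k}g(\lambda_i)-Ck\zeta$.

Finally, run Algorithm 3 on $W$ with the remaining sample, whose noise level is $v/\zeta$, and with $h=\max\{k,\lceil1/\zeta\rceil\}$. The first two error terms in Lemma 3 are at most $Ck\zeta$. The other two tend to zero as $n\to\infty$, uniformly in $m$. $\diamond$

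## 5 Conclusion

Under quadratic loss, an $\ell_2$ sample is at least as informative as a Gaussian observation of the entire matrix. As a result, the worst-case sample size for PCA is $k\sqrt{mn}/\epsilon$ to leading order. The $\ell_1$ component of the hybrid distribution controls the spectral norm of the rescaled sketch, but it is not needed to reach this optimum.

The leading constant is proved only in the range of Corollary 1, and we have not optimized the exponent $1/16$. The lower bound concerns independent draws from symmetric distributions, so it does not cover adaptive queries or the sampling of whole rows. The exponent of the running time in Theorem 4(a) depends on the accuracy. Whether the exact constant can be reached in time nearly linear in $s$ remains open.
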